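# Causal Unit Selection and Circuit Division without Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact unit selection reduces to Reverse-MAP, which maximizes a quotient of two marginals over the unit variables. An arithmetic circuit is known to support both the division and the maximization if it is deterministic after projection on these variables. We remove this requirement. To every decomposable and smooth circuit we attach a number $N$ that counts its *blocks*, the regions within which the subcircuits of one instantiation can disagree. We show that $N$ characterizes the size of exact quotient circuits up to a polynomial, with an unconditional lower bound. We then solve Reverse-MAP exactly in time polynomial in $N$ and the circuit size, given nothing but the circuit. This covers every circuit structure that can be made deterministic at polynomial cost, and also structures for which that cost is exponential. Under the same bound on $N$, classical MAP remains hard unless NP = RP.

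## Introduction

Causal models answer questions about observations, interventions and counterfactuals (Pearl 2000). *Unit selection* turns these answers into decisions. It scores objects, called units, by their causal behavior and asks for a unit with the best score (Li and Pearl 2019). A typical score is the probability that a patient would recover if treated and would not recover otherwise.

Huang and Darwiche (2023) reduced this problem, for fully specified models, to *Reverse-MAP* (R-MAP). They later solved R-MAP in linear time on arithmetic circuits that remain deterministic when projected on the unit variables (Huang and Darwiche 2024). Their method divides two parametrizations of one circuit and maximizes the result. That work raises two questions: when can circuits be divided efficiently, and when does a circuit support R-MAP? It answers both with a sufficient condition, determinism.

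Related work relies on the same condition. The standard quotient operation needs a deterministic denominator (Vergari et al. 2021). Polynomial-time guarantees for maximizing a marginal on general circuits need determinism after projection (Choi and Darwiche 2017; Wang et al. 2024), and circuits that lack it are transformed at a possibly exponential cost (Choi, Friedman, and Van den Broeck 2022). For weighted automata there is even a converse: a rational series has a rational pointwise inverse only if it is unambiguous (Bell and Smertnig 2021).

We show that a different condition governs circuits. For a projected circuit of size $s$ with $N$ blocks, we prove the following.

1. **Division (Theorem 1).** A family of circuits has quotients of polynomial description length, for all parameter values, if and only if $N$ is polynomial in $s$.
2. **R-MAP (Theorem 2).** R-MAP can be solved exactly in time polynomial in $s$, $N$ and the bit length of the parameters. Only decomposability and smoothness are assumed, and the blocks need not be known.
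3. **Comparison with determinism (Theorem 3).** If deterministic circuits of size $t$ can represent all parametrizations of the circuit, then $N\le s^2t$. On the other hand, $N$ can be polynomial when every deterministic circuit for the objective has size $2^{s^{\Omega(1)}}$.

The second result is the main one, and it does not follow from the first. Even when $N\le s$, it is hard to list the blocks, to construct the quotient circuit, or to solve MAP (Proposition 1). Our algorithm avoids all three tasks. It propagates sets of partial solutions, as de Campos (2011) does for MAP, and prunes them to a maximum-weight linear basis, a device we take from Bodlaender et al. (2015). The new ingredients are the blocks and a proof that the blocks which the algorithm never encounters can be ignored.

We first review R-MAP and arithmetic circuits, and then introduce blocks. The next three sections treat division, R-MAP and the comparison with determinism, in that order.

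## Unit Selection as the Maximization of a Quotient

Consider a structural causal model (SCM) with unit variables $\mathbf U$, and an objective function

$$L(u)=\sum_i w_i\Pr(y^i_{x^i},z^i_{v^i}\mid e^i,u).$$

Huang and Darwiche (2023) construct an *objective model* from copies of the SCM, together with evidence $e_1,e_2$, such that maximizing $L$ amounts to the R-MAP problem

$$\operatorname*{argmax}_u\ \Pr(e_1\mid u,e_2)=\operatorname*{argmax}_u\ \frac{f(u)}{g(u)},$$

where $f(u)=\Pr(u,e_1,e_2)$ and $g(u)=\Pr(u,e_2)$. We assume $\Pr(e_2)>0$, maximize over units with $g(u)>0$, and set $0/0=0$.

## Arithmetic Circuits and Their Skeletons

An arithmetic circuit (AC) has indicators $\lambda_x$ and numerical parameters as leaves, and $+$-nodes and $*$-nodes as gates (Darwiche 2003). Parameters are nonnegative unless stated otherwise. Let $\mathrm{vars}(v)$ be the variables with an indicator at or below node $v$. The AC is:

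- *decomposable* if the children of each $*$-node have disjoint variables;
- *smooth* if the children of each $+$-node have the same variables;
- *deterministic* if each $+$-node has at most one nonzero child under each complete instantiation;
- *$\mathbf U$-deterministic* if each $+$-node that depends on $\mathbf U$ has at most one nonzero child under each instantiation of $\mathbf U$.

**Definition 1 (Skeleton).** A *skeleton* over $\mathbf U$ is a decomposable and smooth circuit whose leaves are distinct indicators of $\mathbf U$, whose $*$-nodes have two children, and whose $+$-nodes have one or more distinct children. A *parametrization* $\Theta$ assigns a weight to each edge leaving a $+$-node. The size $s$ counts nodes and edges.

A decomposable and smooth AC for the objective model yields a skeleton of linear size. Evaluate the nodes that do not depend on $\mathbf U$ twice, under $e_1e_2$ and under $e_2$. Represent each resulting constant factor by a $+$-node with one child, and give the other $+$-edges weight $1$. This defines parametrizations $\Theta_1$ and $\Theta_2$. An edge that vanishes in $\Theta_2$ also vanishes in $\Theta_1$. Delete such edges, along with nodes that become zero or unreachable. Finally, merge repeated indicators and parallel edges, and make products binary.

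We may therefore work with a skeleton that computes $f$ under $\Theta_1\ge0$ and $g$ under $\Theta_2>0$. It is deterministic if the AC was $\mathbf U$-deterministic.

**Subcircuits.** A *subcircuit at $v$* descends from $v$, taking both children of each $*$-node and one child of each $+$-node (Chan and Darwiche 2006). Its leaves form an instantiation $a$ of $\mathrm{vars}(v)$. We call it an *$a$-subcircuit* and say that $a$ is *live* at $v$. A subcircuit at the root is *complete*. Instantiations are restricted to the relevant variables without further mention.

The *coefficient* of a subcircuit is the product of its weights. The value $C_v(a;\Theta)$ of node $v$ is the sum of the coefficients of its $a$-subcircuits. For live $a$, put

$$R_v(a)=C_v(a;\Theta_1)/C_v(a;\Theta_2).$$

We omit the subscript at the root.

Write $w\prec v$ if $w$ is a proper descendant of $v$ in the skeleton. By decomposability, two nodes of a subcircuit that share a variable lie on one branch. Hence a subcircuit is a tree without repeated nodes, and if it contains nodes $w\prec v$, then $w$ is below $v$ in that tree. We use this fact throughout.

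## The Blocks of a Circuit

**Definition 2 (Block).** Let $a$ be live at $v$. A node is *forced* by $(v,a)$ if it belongs to every $a$-subcircuit at $v$. If $v$ is a $+$-node, let $H$ be the set of $\prec$-maximal forced nodes other than $v$. The pair $B_v(a)=(v,H)$ is a *block*, with *top* $v$, *holes* $H$ and *interior*

$$\mathrm{int}(v,H)=\{w: h\prec w\prec v\text{ for some }h\in H\}.$$

We write $N$ for the number of distinct blocks, over all $v$ and $a$.

The indicators of $a$ are always forced, so the variable sets of the holes partition $\mathrm{vars}(v)$. Given $v$ and $a$, the block is easy to compute: a node is forced exactly when setting it to zero makes $C_v(a;\Theta_2)$ vanish.

In a deterministic skeleton every block is a single edge, so $N\le s$. At the other extreme, a mixture of two fully factorized circuits that share only their $2n$ indicators has $N\ge2^n$.

For an intermediate example, let $T_1,\dots,T_m$ be pairwise inconsistent terms over $n$ binary variables, and let $h_i=\lambda_{u_i}+\lambda_{\bar u_i}$ be shared nodes. The skeleton

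$$\prod_i h_i\;+\;\sum_{j=1}^m\ \prod_{x\in T_j}\lambda_x\prod_{U_i\notin \mathrm{vars}(T_j)}h_i \tag{1}$$

describes a default with $m$ exceptions. It is not deterministic, but its root has at most $m+1$ blocks. For a unit that satisfies $T_j$, the holes are the factors of the $j$th exception.

**Fillings.** Let $H$ be a set of nodes whose variable sets partition $\mathrm{vars}(v)$. A *filling* of $(v,H)$ is a partial subcircuit that starts at $v$ and stops exactly at $H$. Let $P_{v,H}(\Theta)$ be the sum of the coefficients of the fillings, with $P_{v,\{v\}}=1$. When a filling exists, let $\rho(v,H)=P_{v,H}(\Theta_1)/P_{v,H}(\Theta_2)$.

Any filling can be combined with any subcircuits at the nodes of $H$. So if these nodes are forced by $(v,a)$, then

$$C_v(a;\Theta)=P_{v,H}(\Theta)\prod_{h\in H}C_h(a;\Theta),\qquad R_v(a)=\rho(v,H)\prod_{h\in H}R_h(a). \tag{2}$$

If $w$ is forced by $(v,a)$, a node below $w$ is forced by $(v,a)$ exactly when it is forced by $(w,a)$. The children of a forced $*$-node are forced. Applying Equation 2 repeatedly therefore gives

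$$C_v(a;\Theta)=\prod_{w}P_{B_w(a)}(\Theta), \tag{3}$$

where $w$ ranges over the $+$-nodes forced by $(v,a)$.

A block *lies on* a subcircuit or filling that contains its top and all its holes. We write $B'\sqsubseteq B$ if $B'$ lies on some filling of $B$. In that case $\mathrm{int}(B')\subseteq\mathrm{int}(B)$. The inclusion is strict if $B'\ne B$, because the top or some hole of $B'$ is then interior to $B$.

**Lemma 1.** *Let $\beta$ be an $a$-subcircuit at $v$ and let $z$ be a node of $\beta$.*

*(a) If $z$ is interior to a block lying on $\beta$, then $z$ is not forced by $(v,a)$.*

*(b) If $z$ is not forced by $(v,a)$, then it is interior to $B_w(a)$ for some forced $+$-node $w$, and this block lies on $\beta$.*

*Proof.* (a) Let the block be $B_w(b)$. By the maximality of its holes, $z$ is not forced by $(w,b)$, so some filling of the block avoids $z$. Substituting this filling into $\beta$ gives an $a$-subcircuit without $z$.

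(b) Let $w$ be the lowest forced node above $z$ in $\beta$. It is a $+$-node, since the children of a forced $*$-node are forced. The first forced node on any branch below $z$ is a hole of $B_w(a)$. The top and holes of this block are forced, so they belong to $\beta$. ∎

A *root block* of a unit $u$ is a block $B_w(u)$ whose top is forced by $(\text{root},u)$. Let $N_0$ be the number of distinct root blocks over all units.

**Lemma 2.**

*(a) Over every field, the polynomials $P_B$ of the blocks are irreducible and pairwise non-proportional.*

*(b) $N_0\ge N/s$.*

*(c) There are $k\ge N/s^2$ units $u_1,\dots,u_k$ such that each polynomial $C(u_i;\Theta)$ has an irreducible factor that divides none of the others.*

*Proof.* (a) The polynomial $P_B$ is nonconstant and multilinear, with one monomial of coefficient $1$ for each filling. Suppose $P_B=P'P''$ with both factors nonconstant. The factors have disjoint variables, and the monomials of $P_B$ are all products of a monomial of $P'$ with one of $P''$.

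Two edges that leave the same node never occur together, so they cannot belong to different factors. Say the edges leaving the top belong to $P'$. Let $w$ be $\prec$-maximal among the nodes with an outgoing edge in $P''$. Whether a filling contains $w$ is determined by its edges above $w$, which belong to $P'$. It is also determined by whether the filling uses an edge leaving $w$, and those edges belong to $P''$. The two parts of a filling vary independently, so every filling contains $w$. Then $w$ is forced, although it is interior to $B$. This is a contradiction.

Next, $P_B$ determines $B$. A monomial identifies the top. From there we can follow its edges, pass through $*$-nodes, and stop at leaves and at $+$-nodes with no chosen edge. The holes are the highest nodes below the top that are reached for every monomial. Since all nonzero coefficients equal $1$, distinct polynomials are non-proportional.

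(b) Given $B_v(a)$, extend an $a$-subcircuit at $v$ to a complete subcircuit, with unit $u$. Let $w$ be its lowest node at or above $v$ that is forced by $(\text{root},u)$. Then $w$ is a $+$-node and $B_w(u)$ is a root block. Let $K$ be its set of holes below $v$. Their variable sets partition $\mathrm{vars}(v)$. They are forced by $(v,a)$, because every $a$-subcircuit at $v$ extends to a complete $u$-subcircuit.

The holes of $B_v(a)$ are thus the highest nodes below $v$ common to all fillings of $(v,K)$. So $v$ and $B_w(u)$ determine $B_v(a)$, and $N\le sN_0$.

(c) At least $N_0/s$ root blocks share a top. Choose one unit for each. A unit has at most one root block with a given top, so the claim follows from part (a) and Equation 3. ∎

## Circuits for Division

Dividing corresponding parameters gives wrong answers once a unit has several subcircuits. The errors can be corrected with one term per block, and the number of blocks is also a lower bound, up to a factor polynomial in $s$.

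**Theorem 1.** *Consider a skeleton of size $s$ with $N$ blocks.*

*(a) There is one decomposable and smooth circuit structure, of size $O(s+|\mathbf U|N)$, that computes $f/g$ for all $\Theta_1\ge0$ and $\Theta_2>0$ when given suitable, possibly negative, parameters. Given the blocks, these parameters can be computed in polynomial time.*

*(b) There are parametrizations by positive integers of $O(\log(sN))$ bits for which every circuit of additions, multiplications and rational constants that computes $f/g$ needs $\Omega(N/s)$ bits for its constants. The number $Z=\sum_u f(u)/g(u)$ also has $\Omega(N/s)$ bits.*

*(c) Some iterated quotient $g_1/(g_2\cdots g_k)$ of positive parametrizations is not computed by any circuit of additions and multiplications with fewer than $N/s^2$ real constants.*

*Proof.* (a) Build a node $D_v$ for each node $v$. Copy the leaves and $*$-nodes. For a $+$-node, put

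$$D_v=\sum_{\text{blocks }B=(v,H)}\kappa_B\prod_{h\in H}D_h .$$

We choose the $\kappa_B$ so that, by induction, $D_v(a)=R_v(a)$ for live $a$ and $D_v(a)=0$ otherwise. If $a$ is not live at $v$, then no block with top $v$ has all its holes live, and $D_v(a)=0$.

Let $a$ be live, with $B_v(a)=B^*=(v,H^*)$. We claim that all holes of $B=(v,H)$ are live exactly when $B\sqsubseteq B^*$. If they are live, then $B$ lies on an $a$-subcircuit. By Lemma 1(a), no node of $H^*$ is interior to $B$. So $H$ lies in the part of this subcircuit that fills $B^*$. Conversely, a filling of $B^*$ that contains $H$ extends to an $a$-subcircuit.

Suppose $B\sqsubseteq B^*$. For $h\in H$, let $H^*_h$ be the nodes of $H^*$ at or below $h$. They are forced by $(h,a)$, because every $a$-subcircuit at $h$ extends to one at $v$. By Equation 2, we obtain $D_v(a)=R_v(a)$ provided that

$$\sum_{B=(v,H)\sqsubseteq B^*}\kappa_B\prod_{h\in H}\rho(h,H_h^*)=\rho(B^*).$$

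These equations do not mention $a$, and there is one for each block $B^*$. When blocks are ordered by the size of their interiors, the system is triangular with unit diagonal. Each value $P_{v,H}(\Theta)$ in it can be obtained by evaluating $v$ with the nodes of $H$ set to $1$ and all other leaves set to $0$. The system can therefore be written down and solved in polynomial time.

(b) Let $Q=8sN_0$. Draw all entries of $\Theta_1,\Theta_2$ independently and uniformly from $\{1,\dots,8sQ\}$. Fix a prime $q\in(Q,2Q]$. Every vector of residues modulo $q$ has at least $(1-1/(4s))^{2s}\ge\frac12$ times its probability under the uniform distribution. We calculate with uniform residues and lose this factor at the end.

Fix a root block $B$ and a variable $\theta$ of $P_B$. Write $P_B=p_1\theta+p_0$, and write $P_{B'}=p_1'\theta+p_0'$ for every other root block. The polynomial

$$\Delta_{B'}=p_1P_{B'}-p_1'P_B$$

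does not involve $\theta$ and has degree at most $2s$. It is nonzero modulo $q$, because the irreducible polynomial $P_B$ divides neither $p_1$ nor $P_{B'}$.

A nonzero polynomial of degree $d$ over $\mathbb F_q$ vanishes with probability at most $d/q$ (Schwartz 1980). Hence $p_1$ and all the $\Delta_{B'}$ are nonzero at $\Theta_2$ with probability at least $1-2sN_0/q\ge\frac34$. Given this, the choice of $\theta$ makes $P_B$ vanish with probability $1/q$, and then no other $P_{B'}$ vanishes.

In that event Equation 3 gives $Z=W/P_B(\Theta_2)+W'$, where the denominators of $W$ and $W'$ are prime to $q$. Modulo $q$, the number $W$ is a linear combination, with nonzero coefficients, of the values $C(u;\Theta_1)$ over the units with root block $B$. Different complete subcircuits have different monomials, so this is a nonzero polynomial in $\Theta_1$. Its degree is at most $s$, so it is nonzero with probability at least $\frac78$. Then $q$ divides the denominator of $Z$.

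These events are disjoint for different $B$. Under the original distribution, $q$ therefore divides the denominator of $Z$ with probability at least $N_0/(4q)$. The expected sum of $\log q$ over such primes is at least

$$\frac{N_0}{8Q}\sum_{Q<q\le2Q}\log q=\Omega(N_0),$$

by Chebyshev's estimates. Fix parameters that attain the expectation. In any circuit for $f/g$, each of these primes divides the denominator of some constant. Lemma 2(b) completes the proof.

(c) Take the units of Lemma 2(c). If $\sum_i c_i\nabla\log C(u_i;\Theta)$ vanishes on the positive orthant, then it vanishes as a rational function. The private factor of $C(u_i;\Theta)$ would give it a pole unless $c_i=0$. So the partial derivatives of the map $\Theta\mapsto(\log C(u_i;\Theta))_i$, taken over all positive points, span $\mathbb R^k$.

Choose $k$ independent derivatives and place the parameters of $g_1,\dots,g_k$ at the corresponding points. By the inverse function theorem, the values of $g_1/(g_2\cdots g_k)$ at $u_1,\dots,u_k$ fill an open subset of $\mathbb R^k$ as the parameters vary. Circuits with fewer than $k$ real constants produce only a countable union of null sets. ∎

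Parts (a) and (b) give the characterization stated in the introduction. Part (c) shows that $N$ still bounds the cost of repeated division when real numbers have unit cost. The blocks do not depend on the parameter values, so listing them is a one-time compilation step. It takes polynomially many calls, in $s$ and $N$, to a SAT solver, since an unlisted block has a witness $(v,a)$ that is easy to check.

## Solving Reverse-MAP using Blocks

The circuit of Theorem 1(a) has cancellations, so we cannot maximize it by replacing sums with maxima. We work on the original skeleton and discover blocks as we go.

**Signatures.** The algorithm maintains a set $\mathcal B$ of *listed* blocks. For a block $B$ with $v\in\mathrm{int}(B)$, let $K(B,v)$ be its set of holes below $v$. The *signature* $\phi_v(a)$ of a live instantiation is a vector whose first entry is $1$. It has one further entry for each listed $B$ with $v\in\mathrm{int}(B)$:

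$$\phi_v(a)_B=\begin{cases}2&\text{if every $a$-subcircuit at $v$ contains }K(B,v),\\ 1&\text{if some but not all do,}\\ 0&\text{if none does.}\end{cases}$$

To compute this entry, find the least and the greatest number of nodes of $K(B,v)$ in an $a$-subcircuit, by a bottom-up pass.

We say that $a$ is *explained* at $v$ if $B_w(a)$ is listed for every $+$-node $w\preceq v$ at which $a$ is live.

**Algorithm.** Start with $\mathcal B=\emptyset$. Visit the nodes bottom-up, and do the following at each node $v$.

1. Form the *candidates*. A leaf has its own value as its only candidate. A $+$-node takes the union of the sets $\mathrm{Keep}_c$ of its children. A $*$-node with children $c,d$ takes all combinations $ab$ with $a\in\mathrm{Keep}_c$ and $b\in\mathrm{Keep}_d$.
2. If some candidate is not explained at $v$, add a missing block to $\mathcal B$ and restart the pass.
3. Scan the candidates in order of decreasing $R_v$. Put $a$ in $\mathrm{Keep}_v$ if the matrix $\phi_v(a)\phi_v(a)^\top$ is not a linear combination of the matrices of the candidates already kept.

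When a pass finishes, return a kept unit at the root with the largest value $R^*$.

**Theorem 2.** *On every skeleton with rational $\Theta_1\ge0$ and $\Theta_2>0$, R-MAP can be solved exactly by a deterministic algorithm in time polynomial in $s$, $N$ and the bit length of the parameters. The algorithm is given neither $N$ nor the blocks.*

There are at most $N+1$ passes, and $|\mathrm{Keep}_v|\le(N+1)^2$. This gives the time bound.

We may assume $\Theta_1>0$. Indeed, all values $f(u)/g(u)$ have polynomial bit length, so distinct values differ by at least $2^{-\mathrm{poly}}$. Replacing the zeros of $\Theta_1$ by $\varepsilon\le1$ changes each value by at most $\varepsilon\,2^{\mathrm{poly}}$. For a suitable $\varepsilon$ of polynomial bit length, every optimum of the perturbed instance is an optimum of the original one.

It remains to prove that $f(u)\le R^*g(u)$ for every unit, including units with unlisted blocks. We will partition the subcircuits of each unit into classes, each with ratio at most $R^*$.

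**Pieces.** Fix the final pass, in which all candidates are explained. Let $\alpha$ be a complete subcircuit. A node of $\alpha$ is *covered* if it is interior to a listed block lying on $\alpha$, and *exposed* otherwise. The root and the leaves are exposed. So are the children of an exposed $*$-node, since tops of blocks are $+$-nodes.

An exposed $+$-node, together with the nearest exposed nodes below it, forms a *piece* of $\alpha$. Each connected component of covered nodes lies between the top and the holes of one piece. Define

$$\sigma(\alpha)=\prod_{\text{pieces }B\text{ of }\alpha}\rho(B).$$

Call $\alpha$ *good* if all its pieces are listed blocks and $\sigma(\alpha)\le R^*$.

**Lemma 3.** *Let $v$ be exposed in $\alpha$. Suppose the part $\beta$ of $\alpha$ rooted at $v$ is an $a$-subcircuit, with $a$ explained at $v$. Then the pieces within $\beta$ are listed, and the product of their ratios is $R_v(a)$.*

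*Proof.* A listed block that covers a node of $\beta$ does not cover $v$, so it lies on $\beta$. By Lemma 1(a), it covers no node forced by $(v,a)$. By Lemma 1(b), every unforced node of $\beta$ is covered, because $a$ is explained. The pieces within $\beta$ are therefore the blocks in Equation 3. ∎

A *context* $\pi$ for $v$ is a complete subcircuit through $v$ with the part strictly below $v$ removed. Write $\pi\beta$ for its completion by a subcircuit $\beta$ at $v$. An instantiation $a$ is *$\pi$-good* if $\pi\beta$ is good for every $a$-subcircuit $\beta$ at $v$. The next lemma justifies the pruning step.

**Lemma 4.** *If all members of $\mathrm{Keep}_v$ are $\pi$-good, then all candidates at $v$ are $\pi$-good.*

*Proof.* Let $\mathcal M$ be the set of listed blocks $B$ with $v\in\mathrm{int}(B)$ whose top, and whose holes outside $K(B,v)$, belong to $\pi$. Only these blocks can cover $v$ in a completion of $\pi$. Let $\psi(a)$ be the restriction of $\phi_v(a)$ to its first entry and the entries in $\mathcal M$. The entry $\psi(a)_B$ records whether $B$ lies on all, some or none of the completions of $\pi$ by $a$-subcircuits.

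*Step 1: the distinct vectors $\psi(b)$, for $b\in\mathrm{Keep}_v$, are linearly independent.*

Let $b\in\mathrm{Keep}_v$. If some block has a nonzero entry in $\psi(b)$, choose such a block $B$ with the largest interior and call it the *leader* of $b$.

Let $\beta$ be any $b$-subcircuit such that $B$ lies on $\pi\beta$. The nodes of $\pi\beta$ interior to $B$ are covered and include $v$. They are connected, because the top of $B$ has only one child in $\pi\beta$. Let $B^*$ be the piece with $v$ in its interior. It is a listed block because $b$ is $\pi$-good. Hence $B\sqsubseteq B^*$ and $\psi(b)_{B^*}\neq0$. The choice of $B$ now gives $B=B^*$.

In particular, the nodes of $K(B,v)$ are exposed in $\pi\beta$. Since $b$ is explained, Lemma 1(b) shows that they are forced by $(v,b)$. So $\psi(b)_B=2$, and the preceding paragraph applies to every $b$-subcircuit. Thus $B$ is the piece around $v$ in all the corresponding completions, and

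$$\psi(b)_{B'}\ne0\quad\Longrightarrow\quad B'\sqsubseteq B. \tag{4}$$

If $B'\in\mathcal M$ and $B'\sqsubseteq B$, then no hole of $B'$ is strictly below a hole of $B$. Whether $B'$ lies on $\pi\beta$ then depends only on the filling of $(v,K(B,v))$ that $\beta$ uses. All such fillings occur among the $b$-subcircuits. Together with (4), this shows that the leader determines $\psi(b)$.

Now consider a nontrivial linear combination of distinct vectors $\psi(b)$. Among those with nonzero coefficients, take one whose leader $B$ has the largest interior. By (4), the others have entry $0$ at $B$, so the combination is nonzero. If none has a leader, the combination is a nonzero multiple of $(1,0,\dots,0)$.

*Step 2: for every candidate $a$, some $b\in\mathrm{Keep}_v$ has $\psi(b)=\psi(a)$ and $R_v(b)\ge R_v(a)$.*

Restricting the linear relation from the pruning step gives

$$\psi(a)\psi(a)^\top=\sum_i c_i\,\psi(b_i)\psi(b_i)^\top,$$

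where $b_i\in\mathrm{Keep}_v$ and $R_v(b_i)\ge R_v(a)$. Merge terms with equal vectors. By Step 1, the rank of the right side is then the number of nonzero coefficients. The left side has rank one, so a single term remains. All the vectors start with $1$, so comparing first rows shows that its coefficient is $1$ and its vector is $\psi(a)$.

*Step 3: the candidate $a$ is $\pi$-good.*

Take $b$ from Step 2. Let $K=K(B,v)$ if $b$ has leader $B$, and let $K=\{v\}$ otherwise. Since $\psi(a)=\psi(b)$, the nodes of $K$ are forced by both $(v,a)$ and $(v,b)$. Given an $a$-subcircuit $\beta$, choose a $b$-subcircuit $\beta'$ with the same filling of $(v,K)$.

The nodes of $K$ are exposed in both $\pi\beta$ and $\pi\beta'$. A block with its top at or below $v$ cannot cover them, by Lemma 1(a). A listed block $B'$ with a higher top that covered one of them would also cover $v$. Then $\psi(b)_{B'}\ne0$, so $b$ has a leader $B$, and $\mathrm{int}(B')\subseteq\mathrm{int}(B)$ by (4). But no hole of $B$ is interior to $B$.

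Hence no listed block on either subcircuit crosses $K$. The two subcircuits agree everywhere except below $K$, so they have the same pieces everywhere except below $K$. These common pieces are listed because $b$ is $\pi$-good. By Lemma 3, the pieces below $K$ are listed as well. Lemma 3 and Equation 2 also give

$$\frac{\sigma(\pi\beta)}{\sigma(\pi\beta')}=\prod_{h\in K}\frac{R_h(a)}{R_h(b)}=\frac{R_v(a)}{R_v(b)}\le1 .$$

So $\pi\beta$ is good. ∎

**Lemma 5.** *Every complete subcircuit is good.*

*Proof.* We show by bottom-up induction that, for every context $\pi$ for $v$, if all members of $\mathrm{Keep}_v$ are $\pi$-good, then every completion of $\pi$ is good. By Lemma 4, all candidates at $v$ are $\pi$-good. This settles the case of a leaf.

Let $v$ be a $+$-node, and extend $\pi$ by the edge to a child $c$. The members of $\mathrm{Keep}_c$ are candidates at $v$, so they are good for the extended context. By induction, all completions through this edge are good.

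Let $v$ be a $*$-node with children $c,d$. Place a $b$-subcircuit at $d$, for any $b\in\mathrm{Keep}_d$. All members of $\mathrm{Keep}_c$ are good for the resulting context, so every subcircuit at $c$ gives a good completion. Now place an arbitrary subcircuit at $c$. We have just shown that all members of $\mathrm{Keep}_d$ are good for that context, so every subcircuit at $d$ gives a good completion.

Finally, Lemma 3 and the definition of $R^*$ show that the kept units at the root are good for the empty context. ∎

*Proof of Theorem 2.* Let $[\alpha]$ be the set of complete subcircuits that contain every exposed node of $\alpha$. Its members arise by choosing a filling for each piece of $\alpha$, and they all have the same unit.

Let $\alpha'\in[\alpha]$. By Lemma 5 the pieces of $\alpha$ are listed, and they lie on $\alpha'$. So every exposed node of $\alpha'$ is an exposed node of $\alpha$. In particular $\alpha\in[\alpha']$. By symmetry the two subcircuits have the same exposed nodes, and $[\alpha]=[\alpha']$. The sets $[\alpha]$ therefore partition the complete subcircuits.

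The total coefficient of $[\alpha]$ under $\Theta$ is $\prod_B P_B(\Theta)$, taken over the pieces of $\alpha$. Its total under $\Theta_1$ is thus $\sigma(\alpha)$ times its total under $\Theta_2$, and $\sigma(\alpha)\le R^*$. Adding over the classes with unit $u$ gives $f(u)\le R^*g(u)$. The returned unit attains $R^*$, so it is optimal. ∎

**Corollary 1.** *Given any decomposable and smooth AC for the objective model, an optimal unit can be found in time polynomial in the description length of the AC and the number of blocks of its skeleton.*

**MAP.** The last step of the proof uses the fact that a ratio of sums is at most the largest ratio of corresponding terms. This is why unlisted blocks are harmless, and MAP has no such property.

If all blocks are listed in advance, the algorithm does solve MAP. Replace $R_v(a)$ by $C_v(a;\Theta_2)$ and $\rho$ by $P(\Theta_2)$. Lemmas 3–5 are unchanged, and Lemma 3 now gives $\sigma(\alpha)=g(u)$ for every complete $u$-subcircuit. Without the list, the two problems differ.

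**Proposition 1.** *Unless NP = RP, none of the following can be done in polynomial time on skeletons with $N\le s$: solving MAP, listing all blocks, or constructing a decomposable and smooth circuit for $f/g$, even with negative parameters.*

*Proof.* If satisfiability is decidable in polynomial time for CNFs with at most one model, then NP = RP (Valiant and Vazirani 1986). Given such a CNF, introduce a unit variable for each variable occurrence. A small deterministic skeleton accepts the instantiations in which all occurrences of each variable agree. Another accepts those that satisfy every clause. Let the two share only their indicators, join them by a $+$-node, and set all weights to $1$.

Every block is a single edge, except for one extra block at the root when the CNF is satisfiable. So $N\le s$. Satisfiability is equivalent to the presence of that block, to $\max_u g(u)=2$, and to $\sum_u g(u)/g(u)<\sum_u g(u)$. Both sums can be computed efficiently from decomposable and smooth circuits. ∎

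## Comparison with Deterministic Circuits

We now compare Theorem 2 with the best deterministic circuit that any compiler could produce.

**Theorem 3.**

*(a) If every positive real parametrization of a skeleton is computed by some deterministic AC with at most $t$ parameters, then $N\le s^2t$.*

*(b) For every large $n$, there are an SCM with $n$ binary unit variables and an objective $L(u)=\Pr(y_x,y'_{x'}\mid e,u)$ with the following properties. The objective model has a decomposable and smooth AC of size $n^{O(1)}$ whose skeleton has $n^{O(1)}$ blocks. Every deterministic, decomposable and smooth AC for $L$ has size $\Omega(2^{n^{1/20}})$.*

*(c) For some quotient of the skeleton in (b), every decomposable and smooth AC with nonnegative parameters has size $\Omega(2^{n^{1/20}})$.*

The division method of Huang and Darwiche (2024) turns a decomposable, smooth and $\mathbf U$-deterministic AC for the objective model into a deterministic AC for $L$ of linear size. So the bound in (b) applies to every circuit that their method could use. Part (c) shows that the negative parameters in Theorem 1(a) cannot be avoided.

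Negation is known to have superpolynomial cost for deterministic circuits (Vinall-Smeeth 2024; arXiv:2612.32138). We need a bound of this kind for the terms in Equation 1. We include a proof for completeness, using the rectangle-cover method of Bova et al. (2016). The *live set* of a skeleton is the set of instantiations that are live at its root.

**Lemma 6.** *For every large $n$, there are $m=n^8$ pairwise inconsistent terms over $n$ binary variables with the following property. The set $F$ of instantiations that satisfy no term is nonempty, and it is not the live set of any skeleton of size at most $S=2^{n^{1/20}}$.*

*Proof.* Let $p=n^{-0.45}$. Draw the terms independently, including each variable with probability $p$ and with a uniform sign. By Chernoff and union bounds, with high probability:

- every two terms conflict;
- every term has at least $pn/2$ literals, so $F$ has density at least $\frac12$;
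- every set of $j\le14$ literals is contained in at most a fraction $p^j$ of the terms.

Fix such terms. For a set $A$ of instantiations, let $d(A)$ be minus the binary logarithm of its density. We use two facts.

*Avoidance.* Suppose no member of $A$ extends any of $k$ variable-disjoint partial instantiations, each with at most seven literals. Then $A$ has density at most $(1-2^{-7})^k$, so $k=O(d(A))$.

*Covering.* Let $A$ be the live set of a skeleton of size at most $S$ on $n'$ variables, and let $\ell\ge2$. Then $A$ is a union of $S^{O(1+n'/\ell)}$ product sets, each with $O(1+n'/\ell)$ factors. Each factor has at most $\ell$ variables and is the live set of a skeleton of size at most $S$.

To see this, take a complete subcircuit and repeatedly cut off a lowest node with more than $\ell/2$ remaining leaves. Each segment has at most $\ell$ leaves, and there are at most $2n'/\ell$ cuts. In the subcircuits that contain a given set of cut nodes, the segments vary independently. A skeleton for one segment is obtained by setting the cut nodes directly below it to $1$, setting the indicators of their variables to $0$, and simplifying.

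Suppose now that $F$ is the live set of a skeleton of size at most $S$. Put $D=n^{1/3}\log_2S=n^{23/60}$. Covering with $\ell=n^{2/3}$ gives a product set $\prod_iA_i\subseteq F$ with $O(n^{1/3})$ factors and $\sum_id(A_i)=O(D)$. Every term is inconsistent with all members of some $A_i$. We claim that each factor $A=A_i$ excludes in this way at most a fraction

$$O\big(p\,(d(A)+1)+n^{-0.35}\big)$$

of the terms. These fractions add up to $O(pD+n^{1/3-0.35})=o(1)$, which is a contradiction.

To prove the claim, call a partial instantiation of the variables of $A$ *rare* if it has at most seven literals and less than a fraction $1/(2n)$ of $A$ extends it. Let $V$ be the variables of a maximal variable-disjoint family of rare instantiations. At least half of $A$ avoids this family, so $|V|=O(d(A)+1)$. At most a fraction $2p|V|$ of the terms mention $V$.

Let $t$ be a non-rare partial instantiation with at most six literals. Apply covering with $\ell=n^{1/3}$ to the members of $A$ that extend $t$. This gives a product set $A^t$ of such members with $d(A^t)=O(D)$. Take a maximal variable-disjoint family of partial instantiations that have at most seven literals, use no variable of $t$, and have no extension in $A^t$. Let $V_t$ be its variables. By avoidance, $|V_t|=O(D)\le n^{0.4}$.

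Consider a term $T$ that does not mention $V$. Start with $t=\emptyset$. While $|t|<7$ and $T$ has a literal on $V_t$, add one such literal to $t$. No set $t$ obtained in this way is rare, since it avoids $V$. Over all terms, at most $(2n^{0.4})^j$ sets of size $j$ can arise. The fraction of terms that reach $|t|=7$ is therefore at most $(2pn^{0.4})^7=O(n^{-0.35})$.

Otherwise the process stops at some $t$ such that $T$ avoids $V_t$. Suppose $T\setminus t$ has at most seven literals on each factor of $A^t$. By maximality, each of these groups of literals has an extension in $A^t$. Since $A^t$ is a product set whose members all extend $t$, the term $T$ is consistent with a member of $A$. The fraction of terms that instead have eight such literals on some factor is at most

$$\sum_{j\le6}(2n^{0.4})^j\cdot O(n^{1/3})\cdot(2n^{1/3})^8\,p^{j+8}=O(n^{-0.6}).$$

This proves the claim. ∎

*Proof of Theorem 3.* (a) Choose algebraically independent weights. By Lemma 2(c), the values $C(u_1;\Theta),\dots,C(u_k;\Theta)$ are multiplicatively independent. Every nonzero value of a deterministic AC is a product of its parameters. Hence $t\ge k\ge N/s^2$.

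(b) Take the terms of Lemma 6. The SCM has uniform roots $U_1,\dots,U_n$ and $J\in\{0,\dots,m\}$, and a treatment $X$ with its own exogenous cause. The evidence $e$ holds when $J=0$ or the unit satisfies $T_J$. The outcome $y$ holds when $X=x$ and $J=0$. Then $L(u)=\Pr(J=0\mid e,u)$, which equals $1$ on $F$ and $\frac12$ elsewhere.

Build an AC for the objective model by branching on $J$ and then on the evidence variable, whose copies are all equal. Given $J$, the treatment and outcome variables form a separate factor of constant size. Under $e$, the unit variables contribute the corresponding product in Equation 1, with the nodes $h_i$ shared. Under $\bar e$, branch on the first literal of $T_J$ that fails.

The branches for $\bar e$ vanish under the evidence. So the skeleton is that of Equation 1, up to $+$-nodes with one child. Its root has $m+1$ blocks, and all other blocks are single edges.

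Now take a deterministic AC for $L$ and pass to its skeleton. At each $+$-node, keep only the edges that start a subcircuit of maximum coefficient. The live set of the result is the set of maximizers of $L$, which is $F$. Lemma 6 gives the lower bound.

(c) Give the root edges that lead to the exceptions weight $0$ in $\Theta_1$ and weight $M$ in $\Theta_2$. Give all other edges weight $1$. The quotient is $1$ on $F$ and $1/(1+M)$ elsewhere.

Suppose that, for every positive integer $M$, this quotient is computed by a skeleton of size at most $S$ with nonnegative weights. Normalize each of these skeletons bottom-up, so that every node computes a distribution and all weights lie in $[0,1]$ (Peharz et al. 2015). Along some sequence $M\to\infty$, the structure is fixed and the weights converge. The limit computes the uniform distribution on $F$. Deleting its zero edges contradicts Lemma 6. ∎

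## Conclusion

The number of blocks determines, up to a polynomial, how compactly the parametrizations of a decomposable and smooth circuit can be divided. The same number bounds the time for exact R-MAP. So every circuit structure with compact exact quotients supports efficient unit selection, even when constructing those quotients is hard and no small deterministic circuit exists.

Two limits should be noted. Our lower bounds concern division and deterministic representation, and we do not claim that a large $N$ always makes R-MAP hard. Also, the polynomial in Theorem 2 is not optimized, and we have not evaluated the algorithm empirically. Its running time depends only on the blocks that it discovers, which can be fewer than $N$.
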